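\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\graph}{\mathsf{G}}
\newcommand{\nodeset}{\mathsf{N}}
\newcommand{\edgeset}{\mathsf{E}}
\newcommand{\clique}{\mathsf{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\title{Interior Point Slowdown in Small-Block Decompositions of Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting a sparse Semidefinite Program (SDP) into small blocks can make each iteration of an Interior Point Method (IPM) much cheaper. We determine how many additional iterations this can cost. Fix any connected sparsity graph on $n$ nodes, any exact formulation of its semidefinite cone with blocks of order at most $k$, and any self-concordant barrier. We construct a nondegenerate SDP that is solved in $O(\log(1/\eps))$ iterations as given, but on which path-following in the formulation needs $\Omega(\sqrt{n/k}\,\log(1/\eps))$ steps. The accuracy $\eps$ may be as small as $4^{-n}$. The factor $\sqrt{n/k}$ is optimal once $k$ is at least twice the treewidth plus two. It is attained by a new clique decomposition that has exactly the central path of the original SDP. For the maximal clique decomposition with $\ell$ cliques, we also give an explicit SDP on which one Newton step turns into $\Omega(\sqrt{\ell})$ long-step iterations.
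\end{abstract}

\section{Introduction}\label{sec:intro}

The conversion approach of Fukuda et al~\cite{FKMN} and Nakata et al~\cite{NFFKM} replaces the $n\times n$ variable of a sparse Semidefinite Program (SDP) by one small block for each maximal clique of a chordal graph. Raghunathan and Knyazev~\cite{RK} observed that the blocks repeat the semidefinite constraint on their overlaps. They proved that this causes primal degeneracy at low rank solutions. In their $4\times4$ example the iteration count of the Interior Point Method (IPM) did not change, but they expected convergence to suffer on larger problems. Two questions follow. Does decomposition slow down an IPM? If so, can a better decomposition prevent it?

Later work gives upper bounds. Zhang and Lavaei~\cite{ZL} and Zhang~\cite{Zhang} show that, under bounded treewidth assumptions, the converted SDP is solved in $O(\sqrt n\log(1/\eps))$ iterations of linear cost. Zhang reports that the observed number of iterations is often $O(\log(1/\eps))$. Gu and Song~\cite{GS} amortize the work over the iterations. These results do not compare the iteration counts of one SDP before and after decomposition.

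Lower bounds for IPMs have mostly been studied for linear programs. Todd and Ye~\cite{TY} give a bound of order $n^{1/3}$ for long-step methods. Deza et al~\cite{DNT} show that redundant constraints can bend the central path, and Mut and Terlaky~\cite{MT} obtain $n^{1/2-o(1)}$ predictor-corrector iterations in this way. Allamigeon et al~\cite{ABGJ} count the segments needed to follow the central path, and their bounds were extended to all self-concordant barriers in~\cite{AGV,ZLY}. In all these works the formulation is chosen together with the hard instance. Lower bounds that hold for all semidefinite formulations, such as those of Averkov~\cite{Averkov} and Scheiderer~\cite{Sch}, concern the size of the formulation.

\subsection{Our Contribution}

We answer both questions.
\begin{itemize}
\item \emph{Every} formulation with blocks of order at most $k$, on \emph{every} connected graph, slows path-following by a factor $\Omega(\sqrt{n/k})$ on some SDP with a single constraint (Theorem~\ref{thm:lower}). The number of blocks, the auxiliary variables and the barrier are arbitrary. For methods that move along polynomial arcs of a fixed degree $q$, the factor is $\Omega((n/k)^{1/(2q)})$.
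\item On graphs of treewidth at most $k/2-1$, a \emph{balanced conversion} reproduces the original central path. On every SDP it shortens the feasible Newton step by at most a factor $6\sqrt{n/k}$ (Theorem~\ref{thm:upper}). This shows that the lower bound is sharp.
\item For the conversion approach itself, the slowdown also occurs for the long-step method in the wide neighborhood, on small rational data (Theorem~\ref{thm:longstep}).
\end{itemize}
We are not aware of an earlier iteration lower bound that holds for all small-block formulations of a cone. The idea that repeated constraints distort the central path is from~\cite{DNT}, and the idea of counting the pieces of a trajectory is from~\cite{ABGJ,AGV}. The main new step shows that no formulation can avoid the effect of the repetition found in~\cite{RK}.

In \S\ref{sec:form} we define formulations and trajectories. The lower bound is proved in \S\ref{sec:lower} and the upper bound in \S\ref{sec:upper}. The explicit example is in \S\ref{sec:example}, and \S\ref{sec:concl} concludes.

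\subsection{Notation}

We write $\Sy^n$ for the real symmetric matrices of order $n$, $A\bullet B$ for the trace inner product, and $A\succeq0$ ($A\succ 0$) when $A$ is positive semidefinite (definite). The quadratic form $x^TAx$ is written $A[x]$, and $e_i$ is a coordinate vector. The principal submatrix on an index set $\clique$ is $A_{\clique\clique}$. Matrices on different index sets are padded with zeros before they are added. A tuple of matrices is identified with a block diagonal matrix. A linear map between matrix spaces is \emph{positive} if it preserves positive semidefiniteness.

\subsection{Background on Graph Theory~\cite{VA}}

The maximal cliques $\clique_1,\dots,\clique_\ell$ of a connected chordal graph are the nodes of a \emph{clique tree}, and we put $\clique_{st}=\clique_s\cap\clique_t$. A perfect elimination ordering defines an \emph{elimination tree}, in which the parent of a node is its first later neighbor. The later neighbors of a node $v$ form a clique and are ancestors of $v$. They include all neighbors of the subtree of $v$ that lie outside this subtree. The \emph{treewidth} of a graph is the least $\tau$ such that some chordal extension has no clique with more than $\tau+1$ nodes.

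\section{Small-Block Formulations of SDP}\label{sec:form}

We study the SDP and its dual,
\begin{align}
&\min_{X\in\Sy^n}\; A_0\bullet X\quad\text{s.t.}\quad A_p\bullet X=b_p\;\;(p=1,\dots,m),\quad X\succeq0,\label{sdp}\\
&\min_{\zeta\in\R^m}\; b^T\zeta\quad\text{s.t.}\quad S(\zeta):=A_0+\sum_{p=1}^m\zeta_pA_p\succeq0.\label{dual}
\end{align}
Both are taken to be strictly feasible, with $A_1,\dots,A_m$ linearly independent. The \emph{error} of a feasible $\zeta$ is $b^T\zeta$ minus the optimal value of~\eqref{dual}. It is at most the duality gap $X\bullet S$. The \emph{central path} consists of the feasible pairs with $XS=\mu I$, $\mu>0$. For any strictly feasible pair put $\mu=X\bullet S/n$ and
\[
\prox(X,S)=\|S^{1/2}XS^{1/2}-\mu I\|_F/\mu .
\]
The \emph{predictor-corrector method}~\cite{MTY} starts an iteration with $\prox\le1/4$. It follows the affine-scaling direction as long as $\prox\le 1/2$, and then takes one centering step, which restores $\prox\le1/4$ and leaves $\mu$ unchanged. We use Nesterov--Todd directions~\cite{TTT}, which are invariant under congruence.

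Let $\graph(\nodeset,\edgeset)$ be a graph on $\nodeset=\{1,\dots,n\}$. Let $\Sy^n(\edgeset,0)$ be the space of matrices whose off-diagonal entries vanish outside $\edgeset$, and let
\[
\K=\{S\in\Sy^n(\edgeset,0)\mid S\succeq0\}.
\]
We consider data $A_0,\dots,A_m\in\Sy^n(\edgeset,0)$. The smallest edge set with this property is the \emph{aggregate sparsity pattern} of the SDP.

\begin{assumption}
The graph $\graph(\nodeset,\edgeset)$ is connected and $n\ge3$.
\end{assumption}

\begin{defn}\label{def:form}
A \emph{$k$-formulation} of $\K$ consists of the following.
\begin{enumerate}[(a)]
\item An affine subspace $\M\subseteq\Sy^{k_1}\times\dots\times\Sy^{k_J}$ that contains a positive definite tuple, where $J$ is arbitrary and all $k_j\le k$. We put $\M_+=\{B\in\M\mid B\succeq0\}$.
\item An affine map $\Lambda:\M\to\Sy^n(\edgeset,0)$ with $\Lambda(\M_+)=\K$, whose fibers in $\M_+$ are bounded.
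\item A self-concordant barrier $\Phi$ for $\M_+$, for example $\Phi(B)=-\log\det B$.
\end{enumerate}
The formulation replaces~\eqref{dual} by
\begin{equation}\label{lifted}
\min\; b^T\zeta\quad\text{s.t.}\quad\Lambda(B)=S(\zeta),\quad B\in\M_+ .
\end{equation}
Its \emph{central points} are the minimizers of $b^T\zeta/\mu+\Phi(B)$ over this feasible set, for $\mu>0$.
\end{defn}

Bounded fibers are necessary for central points to exist. For a positive definite $S\in\K$, let $B^\circ(S)$ be the minimizer of $\Phi$ on the fiber over $S$. It is continuous in $S$ by the implicit function theorem. Every central point satisfies $B=B^\circ(S(\zeta))$.

The conversion approach is the main example. It imposes $X_{\clique_s\clique_s}\succeq0$ on the maximal cliques of a chordal extension of $\graph$, which is exact by~\cite{GJSW}. Its dual constraint is
\begin{equation}\label{conv}
S(\zeta)=S_1+\dots+S_\ell,\qquad S_s\succeq0\text{ supported on }\clique_s\times\clique_s,
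\end{equation}
see~\cite{AHMR}. Definition~\ref{def:form} also allows merged cliques, redundant or repeated blocks, auxiliary variables, and blocks that are unrelated to principal submatrices. The formulation may depend on $\graph$ in any way, but not on the numerical data.

\begin{defn}\label{def:traj}
Let $\Gamma\ge1$. A \emph{$\Gamma$-trajectory of degree $q$} is a continuous curve of feasible points of~\eqref{lifted}, made of finitely many polynomial arcs of degree at most $q$, with the following property. For each of its points $(\zeta,B)$ there is a central point $(\zeta',B')$ with $b^T\zeta'=b^T\zeta$ and $B\preceq\Gamma B'$.
\end{defn}

For $q=1$ the arcs are the segments that join successive dual iterates. The search directions are unrestricted.

The usual narrow neighborhoods imply the inequality in Definition~\ref{def:traj}. Take $\Phi=-\log\det$ and put $\psi(\lambda)=\lambda-1-\log\lambda$. Suppose that $b^T\zeta/\mu+\Phi(B)$ is within $\rho$ of its minimum, and that $(\zeta',B')$ is central with $b^T\zeta'=b^T\zeta$. Then $\Phi(B)-\Phi(B')\le\rho$ and $\nabla\Phi(B')\bullet(B-B')=0$. Hence the eigenvalues of $(B')^{-1}B$ satisfy $\sum_i\psi(\lambda_i)\le\rho$. Since $\psi(\lambda)\ge\lambda/2-1$, we can take $\Gamma=2\rho+2$. For a primal-dual pair one can take $\rho$ to be the sum of $\psi$ over the eigenvalues of $XB/\mu$, which is at most $1/4$ when $\prox\le1/2$. Thus $\Gamma=3$ covers the predictor-corrector method.

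\subsection{Intuition for the Slowdown}

Let $\graph$ be a star with $\ell$ leaves. Write $t$ for the coordinate of the center and $z_i$ for those of the leaves. A positive definite $S\in\K$ has the form
\[
S[(t,z)]=\sigma t^2+\sum_{i=1}^\ell y_i(z_i-m_it)^2 .
\]
In~\eqref{conv}, block $i$ must contain the $i$-th square and a share of $\sigma t^2$. The center occurs in every block, so the logarithmic barrier gives each block the share $\sigma/\ell$. Suppose that $\sigma$ stays of order one while a single block $\bigl[\begin{smallmatrix}c&-1\\-1&y\end{smallmatrix}\bigr]$ moves from $y=2$ to $y=1$. Then $c=1/y+\sigma/\ell$. The path runs at distance about $1/\ell$ from a hyperbola that it may not cross. A segment in this strip has length $O(\ell^{-1/2})$.

Another formulation could give the moving block a larger share. We will show that every formulation contains an approximate copy of the star in which a block serves at most $k$ leaves. The average share of a leaf is then $O(k/n)$. A random choice of the data prevents the formulation from recognizing the leaf that moves.

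\section{Slowdown of Every Small-Block Formulation}\label{sec:lower}

Put $d=n-1$. An \emph{arrow matrix} is a symmetric matrix indexed by $0,\dots,d$ whose off-diagonal entries vanish outside row and column $0$. A positive definite arrow matrix can be written uniquely as
\begin{equation}\label{arrow}
Q[(t,z)]=\sigma t^2+\sum_{i=1}^d y_i(z_i-m_it)^2,\qquad\sigma>0,\;y_i>0 .
\end{equation}
The vectors
\begin{equation}\label{frame}
f_0(Q)=(1,m_1,\dots,m_d)/\sqrt\sigma,\qquad f_i(Q)=e_i/\sqrt{y_i}\quad(1\le i\le d)
\end{equation}
satisfy $Q[f_j(Q)]=1$.

\subsection{A Model SDP}

Let $\lambda_r=4^{-r}$. Define the pencil of arrow matrices $Q_\zeta=Q^0+\zeta Q^1$ by
\[
Q_\zeta[(t,w)]=\zeta t^2+\sum_{r=1}^d2^r\left(\lambda_r(w_r-t)^2+\zeta w_r^2\right).
\]
For $\zeta>0$ its parameters in~\eqref{arrow} are
\begin{equation}\label{params}
y_r=2^r(\lambda_r+\zeta),\qquad m_r=\frac{\lambda_r}{\lambda_r+\zeta},\qquad
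\sigma=\zeta+\sum_{r=1}^d\frac{2^r\lambda_r\zeta}{\lambda_r+\zeta}.
\end{equation}
We call an SDP \emph{$\delta$-close to the model} if it has the single constraint $A_1\bullet X=1$, and one congruence takes $(A_0,A_1)$ to within distance $\delta$ of $(Q^0,Q^1)$. Such SDPs are easy when they are not decomposed.

\begin{lemma}\label{lem:easy}
For sufficiently small $\delta$, every SDP that is $\delta$-close to the model has the following properties.
\begin{enumerate}[(a)]
\item $A_1\succ0$, and the dual solution satisfies $|\zeta^*|\le4^{-n}$.
\item The primal solution is unique and has rank one. It is nondegenerate and strictly complementary in the sense of~\cite{AHO}.
\item For any $0<\eps<1$, the predictor-corrector method started at the central point of error $1$ reaches duality gap $\eps$ within $\lceil14\log(3/\eps)\rceil$ iterations.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $Q^1\succ0$, $\det Q_\zeta=\sigma\prod_ry_r$ and $\sigma/\zeta=1+\sum_r2^{-r}/(\lambda_r+\zeta)$. So the $n$ roots of $\det Q_\zeta$ are $0$, one point in each interval $(-\lambda_r,-\lambda_{r+1})$ with $1\le r<d$, and one point in $(-5/4,-1/4)$. By continuity, (a) holds for small $\delta$, and a congruence gives
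\[
A_1=I,\qquad S(\zeta)=\diag(s_0,\dots,s_d),\qquad s_j=\zeta-\zeta^*+\kappa_j,
\]
where $\kappa_0=0$, $\kappa_r\in(\lambda_{r+1},\lambda_r)$ for $1\le r<d$, and $\kappa_d\in(1/4,5/4)$. The solution is $X^*=e_0e_0^T$, and (b) follows.

For (c) put $\theta_j=s_0/s_j\in(0,1]$, so that $\theta_0=1$. For $j\ge1$ we have $\theta_j(1-\theta_j)\le\min\{1/4,\,s_0/\kappa_j,\,\kappa_j/s_0\}$. The location of the $\kappa_j$ gives, for every $s_0>0$,
\[
\sum_j\theta_j(1-\theta_j)\le4\cdot\tfrac14+2\sum_{i\ge1}4^{-i}<2 .
\]
The iterates remain diagonal, say $X=\diag(x_j)$. At the start of an iteration, $\omega_j=x_js_j/\mu$ lies in $[1/2,3/2]$. The affine-scaling direction satisfies $\Delta s_j=\Delta\zeta$, $\sum_j\Delta x_j=0$ and $s_j\Delta x_j+x_j\Delta s_j=-x_js_j$. Its solution is
\[
\Delta s_j=-\rho\theta_js_j,\qquad\Delta x_j=-(1-\rho\theta_j)x_j,\qquad
\rho=\frac{\sum_j\omega_j\theta_j}{\sum_j\omega_j\theta_j^2}.
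\]
Let $D=\sum_j\omega_j\theta_j(1-\theta_j)\le3$. Then $(\rho-1)\sum_j\omega_j\theta_j^2=D$, so $1\le\rho\le7$. Therefore
\[
\frac1\mu\sum_j|\Delta x_j\Delta s_j|\le\rho\sum_j\omega_j\theta_j\bigl((1-\theta_j)+(\rho-1)\theta_j\bigr)=2\rho D\le42 .
\]
After a step of length $\alpha\le1/14$ we have $\prox\le1/4+42\alpha^2/(1-\alpha)\le1/2$. Each iteration therefore multiplies $\mu$ by at most $13/14$. At the starting point $1=\mu\sum_j1/s_j$ with all $s_j<3$, so the initial gap $n\mu$ is at most $3$.
\end{proof}

\subsection{Every Formulation Contains a Star}

Fix a $k$-formulation for the rest of this section. In the next lemma, $T_i(B)$ plays the role of the sum of the blocks that serve leaf $i$. The first step of the proof is the cone factorization of Gouveia et al~\cite{GPT}, written with semialgebraic functions as in~\cite{Fawzi,Sch}.

\begin{lemma}\label{lem:star}
Let $\mathcal Q$ be a compact set of positive definite arrow matrices, and let $\delta>0$. There are an affine map $\iota$ from arrow matrices to $\Sy^n(\edgeset,0)$, an invertible matrix $P$, and positive linear maps $T_1,\dots,T_d:\prod_j\Sy^{k_j}\to\Sy^n$ such that the following hold for all $Q\in\mathcal Q$.
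\begin{enumerate}[(a)]
\item $\|P^T\iota(Q)P-Q\|\le\delta$, $\iota(Q)\succ0$, and $\iota(Q)$ has a nonzero entry at every edge of $\graph$.
\item If $B\in\M_+$ and $\Lambda(B)=\iota(Q)$, then
\[
\sum_{i=1}^dT_i(B)\preceq2kQ\qquad\text{and}\qquad\|(T_i(B)-Q)e_i\|\le\delta\quad(1\le i\le d).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a smooth factorization.} Root a spanning tree of $\graph$ at node $n$, and let $p(i)$ be the parent of node $i\le d$. For $\xi\in(0,\infty)^d$ define $x(\xi)\in\R^n$ by $x_n=1$ and $x_i=\xi_ix_{p(i)}$.

The affine function $B\mapsto\Lambda(B)[x(\xi)]$ has minimum $0$ on $\M_+$, and $\M$ contains a positive definite tuple. By strong duality this function equals $X(\xi)\bullet B$ on $\M$, for some tuple $X(\xi)\succeq0$. Write block $j$ of $X(\xi)$ as a sum of $k_j$ matrices $rr^T$. This gives finitely many vectors $r_\nu(\xi)\in\R^{k_{j(\nu)}}$ with
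\begin{equation}\label{factor}
\Lambda(B)[x(\xi)]=\sum_\nu B_{j(\nu)}[r_\nu(\xi)]\qquad\text{for all }B\in\M .
\end{equation}
Condition~\eqref{factor} is semialgebraic in $\xi$ and the $r_\nu$, so the $r_\nu$ can be chosen as semialgebraic functions of $\xi$. Such functions are smooth on a dense open set~\cite{BCR}. Fix a closed ball $U$ inside this set. Let $\bar\xi$ be its center, and put $\bar x=x(\bar\xi)$.

Let $F_\nu$ be the space of functions $v^Tr_\nu(\cdot)$ on $U$, so that $\dim F_\nu\le k$. Consider the linear functionals $f\mapsto\partial_if(\bar\xi)$ on $F_\nu$, for $i=1,\dots,d$. Let $I_\nu$ be the set of those $i$ for which the $i$-th functional is not a linear combination of the earlier ones. Then $|I_\nu|\le k$.

\emph{Step 2: the embedding.} For small $h>0$ let $h_i=h^{1+i/(2n)}$. As $h\to0$,
\begin{equation}\label{scales}
h_i/h_{i'}\to0\quad\text{for }i'<i,\qquad\text{and}\qquad h_1^2/h_d\to0 .
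\end{equation}
All estimates below are for $h\to0$. They are uniform in $Q\in\mathcal Q$ and in $B$. Define the linear forms
\[
a_i(x)=\frac{x_i-\bar\xi_ix_{p(i)}}{h_i\bar x_{p(i)}},\qquad c_i(x)=\frac{x_{p(i)}}{\bar x_{p(i)}} .
\]
With $\edgeset'$ the set of edges outside the spanning tree, put
\[
\iota(Q)[x]=Q_{00}x_n^2+\sum_{i=1}^d\left(Q_{ii}a_i(x)^2+2Q_{0i}a_i(x)c_i(x)\right)+h\sum_{(i,j)\in\edgeset'}x_ix_j .
\]
This matrix lies in $\Sy^n(\edgeset,0)$. Its entry at a tree edge is $-Q_{ii}\bar\xi_i/(h_i\bar x_{p(i)})^2+O(1/h_i)$, which is nonzero for small $h$.

Let $P$ be the inverse of the map $x\mapsto(x_n,a_1(x),\dots,a_d(x))$. We have $x_i/\bar x_i=c_i(x)+h_ia_i(x)/\bar\xi_i$. By induction from the root, the point $x=P(t,z)$ satisfies $x_i/\bar x_i=t+O(h\|z\|)$ for all $i$. Hence $P^T\iota(Q)P=Q+o(1)$, which proves (a).

At $x=x(\xi)$ we have $a_i(x)=c_i(x)(\xi_i-\bar\xi_i)/h_i$. Put $\xi(z)=\bar\xi+(h_1z_1,\dots,h_dz_d)$. Then
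\begin{align}
\iota(Q)[x(\xi)]&=O(h_d^{-2})&&\text{for }\xi\in U,\label{far}\\
\iota(Q)[x(\xi(z))]&=Q[(1,z)]+o(1)&&\text{for }z\in[-1,1]^d.\label{near}
\end{align}

\emph{Step 3: each term sees at most $k$ leaves.} Let $B\in\M_+$ with $\Lambda(B)=\iota(Q)$. By~\eqref{factor}, $\iota(Q)[x(\xi)]$ is the sum of the squares of the functions $f=v^Tr_\nu$. Here $\nu$ runs over all indices and $v$ over the columns of $B_{j(\nu)}^{1/2}$.

Fix one such $f$. By~\eqref{far}, $\sup_U|f|=O(1/h_d)$. The space $F_\nu$ has finite dimension and does not depend on $h$. So the second derivatives of $f$ are also $O(1/h_d)$ on $U$. Taylor's formula and~\eqref{scales} give, on $[-1,1]^d$,
\[
f(\xi(z))=f(\bar\xi)+\sum_{i=1}^dg_iz_i+o(1),\qquad g_i=h_i\partial_if(\bar\xi).
\]
The left side is $O(1)$ by~\eqref{near}. Taking $z=0$ and $z=e_i$ shows that $f(\bar\xi)$ and all $g_i$ are $O(1)$. For $i\notin I_\nu$, the number $g_i$ is a combination, with fixed coefficients, of the numbers $(h_i/h_{i'})g_{i'}$ with $i'<i$. Hence $g_i=o(1)$ for $i\notin I_\nu$.

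Let $L_\nu$ be the matrix whose column $0$ is $r_\nu(\bar\xi)$, whose column $i$ is $h_i\partial_ir_\nu(\bar\xi)$ for $i\in I_\nu$, and whose other columns vanish. We have shown that $f(\xi(z))=v^TL_\nu(1,z)+o(1)$, with both sides bounded. Square, sum over all $f$, and use~\eqref{near}. The supremum over $\{1\}\times[-1,1]^d$ of the absolute value is a norm on quadratic forms, so
\begin{equation}\label{sum}
\sum_\nu L_\nu^TB_{j(\nu)}L_\nu=Q+o(1).
\end{equation}
Now define
\[
T_i(B)=\sum_{\nu:\,i\in I_\nu}L_\nu^TB_{j(\nu)}L_\nu .
\]
Each term of~\eqref{sum} is positive semidefinite and occurs in at most $k$ of the $T_i(B)$. The terms omitted from $T_i(B)$ have a zero $i$-th column. Both claims in (b) follow for small $h$.
\end{proof}

\subsection{Hiding the Moving Leaf}

Lemma~\ref{lem:star} bounds the share of an average leaf. We now place the model SDP at random, so that each of its leaves is an average one. Write $f_j(\zeta)$ for $f_j(Q_\zeta)$.

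\begin{lemma}\label{lem:hide}
For every $\delta>0$ there are a random SDP and random positive linear maps $\hat T_1,\dots,\hat T_d$ with the following properties. The SDP is always $\delta$-close to the model and has aggregate sparsity pattern $\edgeset$. For all $\zeta\in[4^{-d},1]$ we have $S(\zeta)\succ0$, and for $1\le r\le d$,
\begin{align}
\|(\hat T_r(B)-Q_\zeta)e_r\|&\le\delta&&\text{whenever }(\zeta,B)\text{ is feasible in~\eqref{lifted}},\label{column}\\
\Ex\,\hat T_r\bigl(B^\circ(S(\zeta))\bigr)[f_j(\zeta)]&\le\frac{4k}{n-2}&&\text{for }j\in\{0,\dots,d\}\setminus\{r\}.\label{share}
\end{align}
\end{lemma}
\begin{proof}
Choose $D$ so that all pairs $(\log y_r,m_r)$ in~\eqref{params} lie in $[-D,D]^2$ for $\zeta\in[4^{-d},1]$. Choose $L$ with $(1+2D/L)^{2d}\le2$, and let $\Omega=[-D,L+D]^2$. Let $\mathcal Q$ consist of the matrices~\eqref{arrow} in which every pair $(\log y_i,m_i)$ lies in $\Omega$, and $\sigma$ is a value taken by~\eqref{params} on $[4^{-d},1]$. Apply Lemma~\ref{lem:star} to $\mathcal Q$ with a tolerance $\delta'$.

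Let $\pi$ be a uniform permutation of $\{1,\dots,d\}$, and put $\pi(0)=0$. Let $u_r,v_r$ be uniform in $[0,L]$, all choices being independent. Define the linear map $W:(t,z)\mapsto(t,w)$ by
\[
w_r=\exp(u_r/2)\,(z_{\pi(r)}-v_rt).
\]
The arrow matrix $\tilde Q_\zeta=W^TQ_\zeta W$ has the same $\sigma$ as $Q_\zeta$. Its pair at index $\pi(r)$ is
\begin{equation}\label{pair}
\bigl(\log y_r+u_r,\;\;v_r+\exp(-u_r/2)\,m_r\bigr)\in\Omega .
\end{equation}
So $\tilde Q_\zeta\in\mathcal Q$, and $W^{-1}f_j(\zeta)=f_{\pi(j)}(\tilde Q_\zeta)$. Define
\[
A_0+\zeta A_1=\iota(\tilde Q_\zeta),\qquad b_1=1,\qquad\hat T_r(B)=W^{-T}T_{\pi(r)}(B)W^{-1}.
\]
The norm of $W^{-1}$ is bounded in terms of $L$ and $d$, and $W^{-1}e_r$ is a multiple of $e_{\pi(r)}$. For small $\delta'$, Lemma~\ref{lem:star}(b) therefore gives~\eqref{column}. Lemma~\ref{lem:star}(a) gives the sparsity pattern and $S(\zeta)\succ0$. Applied at two values of $\zeta$, it also gives closeness to the model under the congruence $PW^{-1}$.

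It remains to prove~\eqref{share}. For $Q\in\mathcal Q$ put
\[
H_{ij}(Q)=T_i\bigl(B^\circ(\iota(Q))\bigr)[f_j(Q)]\ge0 .
\]
Lemma~\ref{lem:star}(b) gives $\sum_iH_{ij}(Q)\le2k$ for every $j$. Given $\pi(j)$, the index $\pi(r)$ is uniform on at least $d-1$ values. So for each fixed $Q$, the mean of $H_{\pi(r)\pi(j)}(Q)$ over $\pi$ is at most $2k/(d-1)$.

The map from $(u_r,v_r)$ to~\eqref{pair} is injective and preserves area. Conditionally on any $\pi$, the $d$ pairs of $\tilde Q_\zeta$ thus have a joint density of at most $L^{-2d}$. This is at most twice the uniform density on $\Omega^d$. The left side of~\eqref{share} equals $\Ex\,H_{\pi(r)\pi(j)}(\tilde Q_\zeta)$, and is therefore at most $4k/(d-1)$.
\end{proof}

\subsection{Iteration Lower Bound}

The last ingredient limits how far a polynomial arc can follow a hyperbola.

\begin{lemma}\label{lem:arc}
Let $u,v$ be real polynomials of degree at most $q$, and let $\eta>0$. The set
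\[
\{u(s)\mid s\in\R,\;|u(s)v(s)-1|\le\eta\}\cap[1,2]
\]
has measure at most $32q^2\eta^{1/(2q)}$.
\end{lemma}
\begin{proof}
Put $\rho=\eta^{-1/(2q)}$. We may assume that $\rho\ge6$, that $u$ is not constant, and that $v\ne0$. Then $w=uv-1$ is not constant and has degree at most $2q$. So $\{w^2\le\eta^2\}$ is a union of at most $2q$ compact intervals. Take one of positive length and rescale it to $[-1,1]$.

Bernstein's growth inequality for polynomials bounded on $[-1,1]$ gives $|w(s)|\le\eta(2|s|+1)^{2q}$ for all complex $s$. At a complex root $s$ of $u$ we have $w(s)=-1$. Hence $|s|-1\ge(\rho-3)/2\ge\rho/4$. It follows that $|u'/u|\le4q/\rho$ on $[-1,1]$, so $\log|u|$ varies there by at most $8q/\rho$. The values in $[1,2]$ that $u$ takes on this interval differ by at most $16q/\rho$. Summing over the intervals proves the claim.
\end{proof}

We are ready for the main result.

\begin{theorem}\label{thm:lower}
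Fix any $k$-formulation of $\K$. Let $4^{-n}\le\eps\le1/16$ and $R=\lfloor\log_4(1/\eps)\rfloor-1$. There is an SDP with one constraint and aggregate sparsity pattern $\edgeset$ such that the following hold.
\begin{enumerate}[(a)]
\item Its solution is unique, of rank one, nondegenerate and strictly complementary. From the central point of error $1$, the predictor-corrector method applied to~\eqref{sdp} reaches duality gap $\eps$ within $\lceil14\log(3/\eps)\rceil$ iterations.
\item The formulation~\eqref{lifted} has a central point of every positive error.
\item For all $\Gamma\ge1$ and $q\ge1$, every $\Gamma$-trajectory of degree $q$ from error at least $1$ to error at most $\eps$ has at least $\frac R4(N_*-1)$ arcs, where
\[
N_*=\frac1{64q^2}\left(\frac{n-2}{6500\,\Gamma k}\right)^{1/(2q)}.
\]
\end{enumerate}
In particular, $\Omega(\sqrt{n/(\Gamma k)}\,\log(1/\eps))$ straight steps are needed once $n/(\Gamma k)$ exceeds an absolute constant.
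\end{theorem}
\begin{proof}
Take the random SDP of Lemma~\ref{lem:hide}, with $\delta$ sufficiently small in terms of $n$. Lemma~\ref{lem:easy} gives (a) for every outcome.

To prove (b), note that the feasible $\zeta$ form the half-line $[\zeta^*,\infty)$. The fibers are bounded, so the feasible set of~\eqref{lifted} has a recession direction along which $\zeta$ increases. The barrier has a negative derivative along this direction, as any self-concordant barrier of a set without lines does~\cite{NN}. At $B^\circ(S(\zeta))$ with $\zeta>\zeta^*$, the derivative of $\Phi$ vanishes along the fiber. On the feasible set it is therefore a negative multiple $-1/\mu$ of the derivative of $\zeta$. So this point is central.

We prove (c) in three steps. Call $Z_r=[\lambda_r,3\lambda_r]$ the \emph{$r$-th stage}, for $1\le r\le R$. Note that $R\le d$. The stages are disjoint. Since $|\zeta^*|\le4^{-n}$, a trajectory as in (c) takes every value of $\zeta$ in every stage.

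\emph{Step 1: the moving leaf has a small share.} Put $o_r=e_0+\dots+e_{r-1}$. For $\zeta\in Z_r$, expand
\[
o_r+m_re_r=\sum_{j\ne r}c_jf_j(\zeta).
\]
The vector $f_r(\zeta)$ does not occur. By~\eqref{frame} and~\eqref{params},
\begin{align*}
c_0^2&=\sigma\le2^{r+1}\zeta+\textstyle\sum_{j>r}2^{-j}\le7\cdot2^{-r},\\
|c_j|&=\sqrt{y_j}\,(1-m_j)\le2^{j/2}\sqrt\zeta\qquad(1\le j<r),\\
|c_j|&=\sqrt{y_j}\,m_j\le2^{-j/2}\qquad\qquad\quad\;\,(j>r).
\end{align*}
Hence $\sum_j|c_j|\le\bigl(\sqrt7+\frac{\sqrt3+1}{\sqrt2-1}\bigr)2^{-r/2}\le10\cdot2^{-r/2}$. Define
\[
g_r(\zeta)=2^r\,\hat T_r\bigl(B^\circ(S(\zeta))\bigr)[o_r+m_re_r]\ge0 .
\]
For $T\succeq0$, convexity gives $T[\sum_jc_jf_j]\le(\sum_j|c_j|)\sum_j|c_j|\,T[f_j]$. With~\eqref{share} we obtain $\Ex\,g_r(\zeta)\le400k/(n-2)$.

Fix an outcome for which the mean of $g_r(\zeta)$, over uniform $r\le R$ and uniform $\zeta\in Z_r$, is at most $400k/(n-2)$. This is the SDP of the theorem. By Markov's inequality, at least $R/2$ stages have mean at most $800k/(n-2)$. Call them \emph{good}. In a good stage the set
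\[
Z_r'=\{\zeta\in Z_r\mid g_r(\zeta)\le1600k/(n-2)\}
\]
has at least half the measure of $Z_r$.

\emph{Step 2: the trajectory follows a hyperbola.} Fix a good stage, and define two affine functions of $(\zeta,B)$,
\[
u=\tfrac12(1+\zeta/\lambda_r),\qquad v=2^{r+1}\,\hat T_r(B)[o_r].
\]
The function $u$ maps $Z_r$ onto $[1,2]$. We have $o_r^TQ_\zeta e_r=-y_rm_r$, $Q_\zeta[e_r]=y_r$ and $2^{r+1}y_rm_r^2=1/u$. By~\eqref{column}, every feasible point with $\zeta\in Z_r$ satisfies
\begin{equation}\label{hyper}
2^{r+1}\,\hat T_r(B)[o_r+m_re_r]=v-1/u+O(\delta),
\end{equation}
with a constant that depends only on $n$.

On a $\Gamma$-trajectory we have $0\preceq B\preceq\Gamma B^\circ(S(\zeta))$, because the objective is $\zeta$ itself. The map $\hat T_r$ is positive, so the left side of~\eqref{hyper} lies in $[0,2\Gamma g_r(\zeta)]$. Multiply~\eqref{hyper} by $u\le2$. For small $\delta$, every point of the trajectory with $\zeta\in Z_r'$ satisfies
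\[
|uv-1|\le\eta:=6500\,\Gamma k/(n-2).
\]

\emph{Step 3: counting arcs.} Along one arc, $u$ and $v$ are polynomials of degree at most $q$. The set $u(Z_r')$ has measure at least $1/2$. By Lemma~\ref{lem:arc}, one arc covers a part of it of measure at most $32q^2\eta^{1/(2q)}=1/(2N_*)$. So at least $N_*$ arcs meet each good stage.

We may assume $N_*>1$. Then no arc covers a whole good stage. The values of $\zeta$ along an arc form an interval, so an arc meets at most two good stages. The number of arcs is therefore at least $RN_*/4$.
\end{proof}

\section{Balanced Conversion}\label{sec:upper}

We now construct a formulation that loses only the factor $\sqrt{n/k}$. We first reduce the number of cliques by merging, a device used in practice since~\cite{NFFKM}.

\begin{lemma}\label{lem:merge}
If $\graph$ has treewidth $\tau$ and $k\ge2\tau+2$, then $\graph$ has a chordal extension with at most $\lceil4n/k\rceil$ maximal cliques, each of size at most $k$.
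\end{lemma}
\begin{proof}
We may assume that $\graph$ is chordal with cliques of size at most $\tau+1$. Let $g=\lfloor(k-\tau)/2\rfloor\ge k/4$. We show by induction on $n$ that $\lceil n/g\rceil$ cliques suffice. If $n\le k$, take the complete graph.

Otherwise let $v$ be a lowest node of the elimination tree with at least $g$ proper descendants. The subtrees of its children have at most $g$ nodes each. So some union $\mathsf U$ of these subtrees has between $g$ and $2g-1$ nodes. The outside neighbors of $\mathsf U$ are among $v$ and its later neighbors, so they form a clique $\mathsf V$. The graph $\graph-\mathsf U$ is connected and chordal. Extend it by induction, and attach the complete graph on $\mathsf U\cup\mathsf V$ along $\mathsf V$. The result is chordal, and the new clique has at most $2g+\tau\le k$ nodes.
\end{proof}

Take a clique tree of a chordal extension with $\ell\ge2$ maximal cliques. For each \emph{ordered} pair $(s,t)$ of adjacent cliques, let $\ell_{st}$ be the number of cliques on the side of $t$ when their edge is removed. Put
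\[
w_{st}=2\ell_{st}-1,\qquad c=2(\ell-1),\qquad\mathsf D_{st}=\clique_s\setminus\clique_t .
\]
These weights satisfy
\begin{equation}\label{weights}
w_{st}+w_{ts}=c,\qquad\sum_{t\text{ adjacent to }s}(w_{st}+1)=c .
\end{equation}

\begin{defn}
The \emph{balanced conversion} has, for each ordered pair $(s,t)$, one block $B_{st}$ indexed by $\clique_s$, and $w_{st}$ further blocks equal to the principal submatrix of $B_{st}$ on $\mathsf D_{st}$. The sum $\Lambda(B)=\sum_{(s,t)}B_{st}$ is required to lie in $\Sy^n(\edgeset,0)$. The barrier is $\Phi=-\log\det$.
\end{defn}

By~\eqref{conv} this is a formulation of $\K$. For a positive definite $S\in\K$ let
\[
H_s=\bigl((S^{-1})_{\clique_s\clique_s}\bigr)^{-1},\qquad H_{st}=\bigl((S^{-1})_{\clique_{st}\clique_{st}}\bigr)^{-1}.
\]
We use the classical identity
\begin{equation}\label{classical}
S=\sum_sH_s-\sum_{\{s,t\}}H_{st},
\end{equation}
in which the second sum is over the edges of the clique tree~\cite[Ch.~5]{Lauritzen}.

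\begin{lemma}\label{lem:balanced}
In the balanced conversion, $B^\circ(S)$ is given by
\begin{equation}\label{center}
c\,B_{st}=H_s+w_{st}(H_s-H_{st}).
\end{equation}
Moreover, $\zeta$ is central for~\eqref{dual} with parameter $\mu$ if and only if $(\zeta,B^\circ(S(\zeta)))$ is central for~\eqref{lifted} with parameter $\mu/c$. If $S$ moves with velocity $\dot S$ and $\pm\dot S\preceq\rho S$, then $B=B^\circ(S)$ satisfies
\[
\pm\dot B\preceq(1+\sqrt{2\ell})\,\rho B .
\]
\end{lemma}
\begin{proof}
By~\eqref{weights} and~\eqref{classical}, the matrices~\eqref{center} sum to $S$. Fix $(s,t)$ and write $H=H_s$, $w=w_{st}$, $\mathsf D=\mathsf D_{st}$. Let $Y$ be $(H_{\mathsf{DD}})^{-1}$, padded with zeros. The Schur complement formula gives $H-H_{st}=HYH$, so $B_{st}\succ0$. Since $YHY=Y$,
\[
B_{st}^{-1}=c\Bigl(H^{-1}-\frac w{w+1}Y\Bigr),\qquad\bigl((B_{st})_{\mathsf{DD}}\bigr)^{-1}=\frac c{w+1}Y .
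\]
The gradient of $\Phi$ with respect to $B_{st}$ is therefore $-cH^{-1}=-c(S^{-1})_{\clique_s\clique_s}$. So the derivative of $\Phi$ in any direction $\Delta B\in\M$ equals $-c\,S^{-1}\bullet\Lambda(\Delta B)$. It vanishes along the fiber, which proves~\eqref{center}. It is also $c$ times the derivative of $-\log\det S$, which proves the claim on central points.

The bound $\pm\dot S\preceq\rho S$ passes to inverses and to principal submatrices. Hence $\pm\dot H\preceq\rho H$, and the same bound holds for $(B_{st})_{\mathsf{DD}}=\frac{w+1}cH_{\mathsf{DD}}$. For a vector $x$ put $z=YHx$, and let $|\cdot|$ be the norm defined by $H$. Using $\dot Y=-Y\dot HY$, we get
\[
c\,B_{st}[x]=|x|^2+w|z|^2,\qquad c\,\dot B_{st}[x]=\dot H[x]+w\bigl(2z^T\dot Hx-\dot H[z]\bigr).
\]
The absolute value of the second expression is at most
\[
\rho\bigl(|x|^2+w|z|^2+2w|z||x|\bigr)\le\rho\,(1+\sqrt w)\bigl(|x|^2+w|z|^2\bigr).
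\]
Since $w<2\ell$, the last claim follows.
\end{proof}

Let $\alpha(\mu)\in(0,1]$ be the longest feasible affine-scaling step from the central point of~\eqref{sdp}--\eqref{dual} with parameter $\mu$. A step of length $\alpha$ multiplies $\mu$ by $1-\alpha$, so we measure the cost of following the original path by
\[
\mathcal I(\mu_0,\mu_1)=\int_{\mu_1}^{\mu_0}\frac{d\mu}{\mu\,\alpha(\mu)} .
\]

\begin{theorem}\label{thm:upper}
Suppose that $\graph$ has treewidth $\tau$ and $2\tau+2\le k<n$. There is a $k$-formulation with the logarithmic barrier such that, for every SDP with data in $\Sy^n(\edgeset,0)$:
\begin{enumerate}[(a)]
\item its central path projects exactly onto the central path of~\eqref{dual};
\item at the central point over $\zeta(\mu)$, the primal-dual affine-scaling step of length $\alpha(\mu)/(6\sqrt{n/k})$ is feasible;
\item for $\mu_0>\mu_1$, the central points over $\zeta(\mu_0)$ and $\zeta(\mu_1)$ are joined by a $2$-trajectory with at most $1+7\sqrt{n/k}\;\mathcal I(\mu_0,\mu_1)$ segments.
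\end{enumerate}
\end{theorem}
\begin{proof}
Take the balanced conversion of the extension in Lemma~\ref{lem:merge}. Then $2\le\ell\le5n/k$, and Lemma~\ref{lem:balanced} gives (a).

Let a dot denote the derivative with respect to $\log\mu$. On the central path the affine-scaling direction is $-(\dot X,\dot S)$, where $X=\mu S^{-1}$. A step $\alpha$ is thus feasible exactly when the eigenvalues of $S^{-1}\dot S$ lie in $[1-1/\alpha,\,1/\alpha]$. In particular $\pm\dot S\preceq S/\alpha(\mu)$. Lemma~\ref{lem:balanced} gives $\pm\dot B\preceq\beta B$ with $\beta=(1+\sqrt{2\ell})/\alpha(\mu)$. By the same criterion, the step $1/(1+\beta)$ is feasible in the formulation. Since $2+\sqrt{2\ell}\le6\sqrt{n/k}$, this proves (b).

For (c), cut the path into pieces on each of which $\int\beta\,d\log\mu\le\log2$. Any two central points of one piece satisfy $B\preceq2B'$. Join the ends of each piece by a segment. By continuity, every point of the segment has the objective value of some central point $B'$ of that piece, and it is bounded by $2B'$. The count follows from $(1+\sqrt{2\ell})/\log2\le7\sqrt{n/k}$.
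\end{proof}

For the SDPs of Theorem~\ref{thm:lower}, the proof of Lemma~\ref{lem:easy} gives $\alpha(\mu)\ge1/14$. Also $\mu=s_0/\sum_j\theta_j$, and the denominator increases with $s_0$. Between errors $1$ and $\eps$ we therefore have $\mathcal I\le14\log(1/\eps)$. So the order $\sqrt{n/k}\,\log(1/\eps)$ in Theorem~\ref{thm:lower} is attained.

\section{An Explicit Example}\label{sec:example}

The SDP of Theorem~\ref{thm:lower} depends on the formulation, and we have no bound on the size of its data. Also, Definition~\ref{def:traj} with constant $\Gamma$ does not cover the wide neighborhood of long-step methods. For the conversion approach both restrictions can be removed, over a fixed range of accuracy.

Let $\graph$ be chordal with $\ell\ge2$ maximal cliques, and put $\bar n=\sum_s|\clique_s|$. Number the nodes so that node $1$ lies only in $\clique_1$. Let $g$ be the average of the vectors $e_j$ with $j\in\clique_1\setminus\{1\}$. Let $L$ be the Laplacian of the connected graph $\graph-\{1\}$. The data are
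\begin{equation}\label{example}
A_0=2gg^T-e_1g^T-ge_1^T+n\bar nL,\qquad A_1=e_1e_1^T,\qquad b_1=1 .
\end{equation}

\subsection{Original SDP}

We have $S(\tfrac12)[x]=\tfrac12(x_1-2g^Tx)^2+n\bar nL[x]$, with kernel spanned by $(1,\frac12,\dots,\frac12)$. Extend this vector to a basis by an $S(\frac12)$-orthonormal basis of $\{x_1=0\}$. Then $A_1=\diag(1,0,\dots,0)$ and $S(\zeta)=\diag(\zeta-\frac12,1,\dots,1)$. So $\zeta^*=\frac12$, and the central path is the straight line
\[
X=\diag(1,\mu,\dots,\mu),\qquad S=\diag(\mu,1,\dots,1).
\]
From any central point, \emph{one} full affine-scaling step gives the exact solution.

\subsection{Conversion SDP}

The iterates are now feasible positive definite blocks $X_s,S_s$, with $\mu=\sum_sX_s\bullet S_s/\bar n$. By~\cite{GJSW} the $X_s$ are submatrices of one matrix $X\succ0$. Write $\|x\|_X=\sqrt{X[x]}$. Since node $1$ lies in one clique, feasibility gives
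\begin{equation}\label{firstcol}
\|e_1\|_X=1,\qquad S_1e_1=\zeta e_1-g .
\end{equation}

\begin{lemma}\label{lem:mu}
If $\ell\ge36$, the central point of the conversion SDP with $\zeta=2$ has $\mu\le25/\ell$.
\end{lemma}
\begin{proof}
This point exists by the argument for Theorem~\ref{thm:lower}(b). From $S(2)\succeq n\bar nL$ and $X\bullet S(2)=\bar n\mu$ we get $L\bullet X\le\mu/n$. Summing along a path in $\graph-\{1\}$ gives $\|e_i-e_j\|_X\le\sqrt\mu$ for $i,j\ne1$. Hence $\|e_j-g\|_X\le\sqrt\mu$. By~\eqref{firstcol} and $X_1S_1=\mu I$, we have $\|2e_1-g\|_X=\sqrt{2\mu}$. Therefore $\|e_j\|_X\le2+(1+\sqrt2)\sqrt\mu$ for all $j\ne1$.

Let $x=(\frac12,1,\dots,1)$. Each clique contains a node $j\ne1$, and $S_s[x]=\mu X_s^{-1}[x]\ge\mu/\|e_j\|_X^2$ by the Cauchy--Schwarz inequality. Thus
\[
\frac32=S(2)[x]\ge\frac{\ell\mu}{\bigl(2+(1+\sqrt2)\sqrt\mu\bigr)^2}.
\]
For $\ell\ge36$ this implies $\sqrt\mu\le5/\sqrt\ell$.
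\end{proof}

\begin{theorem}\label{thm:longstep}
Let $0<\gamma\le1$. Start a feasible IPM on the conversion of~\eqref{example} at the central point of error $3/2$. Let it use Nesterov--Todd directions, with any centering parameters in $[0,1]$ and any step lengths in $(0,1]$. Suppose that all iterates satisfy $\lambda_{\min}(X_sS_s)\ge\gamma\mu$ for all $s$. Then at least $\sqrt{\gamma\ell}/18$ iterations are needed to reach error $1/2$.
\end{theorem}
\begin{proof}
We may assume $\ell\ge36$. Let $\mu_0$ be the initial value of $\mu$, and put $\bar\lambda=\mu_0/\gamma$. The value of $\mu$ never increases. We show by induction that $\lambda_{\max}(X_sS_s)\le\bar\lambda$ at all iterates.

Scale a block so that $X_s=S_s=V$. A step of length $\alpha$ with centering parameter $\beta$ satisfies
\[
X_s^++S_s^+=(2-\alpha)V+\alpha\beta\mu V^{-1}.
\]
The eigenvalues of $V$ lie in $[\sqrt{\gamma\mu},\sqrt{\bar\lambda}]$, so the right side is at most $2\sqrt{\bar\lambda}\,I$. Hence
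\[
(S_s^+)^{1/2}X_s^+(S_s^+)^{1/2}\preceq2\sqrt{\bar\lambda}\,S_s^+-(S_s^+)^2\preceq\bar\lambda I,
\]
which completes the induction. We also obtain $\lambda_{\max}(X_sS_s^+)\le2\bar\lambda$.

By~\eqref{firstcol} and these two bounds,
\[
|\zeta-\zeta^+|=\|S_1e_1-S_1^+e_1\|_X\le\sqrt{\bar\lambda\zeta}+\sqrt{2\bar\lambda\zeta^+}.
\]
With Lemma~\ref{lem:mu} this gives $|\sqrt\zeta-\sqrt{\zeta^+}|\le\sqrt{2\bar\lambda}\le\sqrt{50/(\gamma\ell)}$. The method must move $\sqrt\zeta$ from $\sqrt2$ to $1$, and $(\sqrt2-1)/\sqrt{50}>1/18$.
\end{proof}

For tridiagonal matrices $\ell=n-1$, so conversion turns one iteration into $\Omega(\sqrt n)$. Here every overlap is a single node, and the low rank hypothesis of~\cite{RK} fails. The repetition of constraints therefore slows the method even where their degeneracy theorem does not apply.

\section{Conclusions \& Future Work}\label{sec:concl}

Decomposition does affect the convergence of IPMs, as Raghunathan and Knyazev expected. No data-independent choice of small blocks or of the barrier prevents this. With blocks of order $k$, at least twice the treewidth plus two, the best worst-case slowdown of straight-line path-following is $\Theta(\sqrt{n/k})$. For bounded $k$, the order $\sqrt n\log(1/\eps)$ in the upper bounds of~\cite{ZL,Zhang} is attained on problems that need only $O(\log(1/\eps))$ iterations before conversion.

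Our bounds count the steps of feasible dual and primal-dual methods. They do not bound running time, which decomposition may still reduce greatly. They do not apply to methods that work directly with the cone $\K$, such as that of Andersen et al~\cite{ADV}, and so they give a theoretical reason to develop such methods. We leave open whether formulations adapted to the data during the run can avoid the slowdown at the same cost per iteration, and whether the exponent $1/(2q)$ is optimal for $q\ge2$.

\end{document}
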